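\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\bbR}{\mathbb{R}}

\title{A Short Proof of the Local Q-Orders of Convergence\\
of the Secant Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Ye, Zhang, and Zhao proved that the secant method, started from
suitable points near a root, has Q-order $(1+\sqrt5)/2$ at a simple root
where $f''\neq0$ and is Q-linear at a root of multiplicity $m\ge2$.
We give a short, self-contained proof of these results, with the same
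asymptotic error constants and for all the initial values they treat.
One comparison of an upper and a lower limit replaces their Fibonacci
products and contraction estimates, and at a multiple root it needs only
$f\in\calC^m$ instead of $f\in\calC^{m+1}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given two initial values $x_0$ and $x_1$, the secant method approximates a
root $\alpha$ of a real function $f$ by the iteration
\begin{equation}
  \label{eq:secant}
  x_{n+1}=x_n-\frac{f(x_n)}{f[x_{n-1},x_n]},
  \qquad f[x,y]:=\frac{f(y)-f(x)}{y-x}.
\end{equation}
Write $E_n:=|x_n-\alpha|$. A complete local analysis has to show that the
iteration is well defined, that $E_n\to0$, and that $E_{n+1}/E_n^p$ has a
positive limit for the right exponent $p$. The exponent and the limit are
easy to guess. The work lies in proving that the limit exists.

For a simple root with $f''(\alpha)\ne0$, the exponent
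$\varphi:=(1+\sqrt5)/2$ and the limit are classical; see
Jeeves~\cite{Jeeves}, Ostrowski~\cite{Ostrowski}, and
Traub~\cite[Chap.~3]{Traub}, and the later treatments by Vianello and
Zanovello~\cite{VZ} and Raydan~\cite{Raydan}. The usual rigorous argument
turns the error relation into a perturbed linear recurrence for $\log E_n$.
Tan, Ye, Zhang, and Zhao~\cite[Theorem~3.4]{TYZZ} solve the error relation
explicitly as a product with Fibonacci exponents.

For a root of multiplicity $m\ge2$, the method was studied by
Espelid~\cite{Espelid}, Stewart~\cite{Stewart}, and D\'iez~\cite{Diez}.
The linear rate is the solution in $(0,1)$ of $k^m+k^{m-1}=1$.
Garijo and Jarque~\cite{GJ} showed for polynomials how the basin of
attraction depends on the parity of $m$. The work closest to ours is
again~\cite{TYZZ}. For $f\in\calC^{m+1}$, it establishes the linear rate
for nearby initial values on one side of the root (Theorem~4.6 there), and
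Q-linear convergence for nearby initial values on opposite sides, with certain
ratios of the initial errors excluded (Theorems~4.8 and~4.14). The proof
confines the ratios of consecutive errors to a closed subinterval of $(0,1)$,
bounds both partial derivatives of their recurrence, and verifies the
Cauchy criterion. Even multiplicity requires a further derivative estimate.
The following example suggests that such estimates are unnecessary.

\begin{example}
  \label{ex:square}
  For $f(x)=x^2$ and $0<x_1<x_0$, the ratios $k_n=x_{n+1}/x_n$ lie in
  $(0,1)$ and obey $k_{n+1}=1/(1+k_n)$. Their lower and upper limits
  therefore satisfy $a=1/(1+b)$ and $b=1/(1+a)$. Hence $a+ab=1=b+ab$,
  so $a=b$.
\end{example}

This leads to two questions.
\begin{enumerate}
  \item[(Q-1)] Does the argument of Example~\ref{ex:square} give the
    Q-order for general $f$, at simple and multiple roots alike?
  \item[(Q-2)] Does it also handle initial values on opposite sides of a
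    multiple root?
\end{enumerate}
Under the hypotheses of~\cite{TYZZ}, both answers are yes.
Theorems~\ref{thm:simple} and~\ref{thm:multiple} answer (Q-1), and
Theorem~\ref{thm:initial} answers (Q-2). In each case the quotients
$E_{n+1}/E_n^p$, or their signed versions, approximately follow a map $h$
for which \emph{$t\,h(t)$ is strictly increasing} on the relevant interval.
Our contributions are as follows.
\begin{itemize}
  \item We use this monotonicity to prove Theorems~3.4, 4.6, 4.8, and~4.14
    of~\cite{TYZZ} from elementary calculus. It replaces the Fibonacci
    products, Lemmas~4.3--4.5, the Cauchy-sequence argument, and the
    expansion estimate in Lemma~4.13 of that paper. We never differentiate
    the iteration.
  \item At a multiple root we assume only $f\in\calC^m$, and for initial
    values on one side of the root our neighborhood does not depend on
    their ratio. That the later iterates miss the root is proved rather
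    than assumed.
\end{itemize}
The main saving is at multiple roots. Taken alone, our argument for a simple
root is a variant of the classical recurrence argument, and we do not claim
that it is substantially shorter than that argument.

Several ingredients are borrowed. Proving convergence by excluding cycles of
period two is an old principle~\cite{Coppel,Kahan79}, and comparing upper
and lower limits is a standard device for difference
equations~\cite{KL}. The error relation and the one-sided monotone
convergence of the secant method are classical; see, e.g.,~\cite{Kahan16}.
From~\cite{TYZZ} we take the limiting map for the ratios and the plan of
following it for finitely many steps before restarting the iteration.

Section~\ref{sec:pre} contains the notation and two lemmas.
Sections~\ref{sec:simple} and~\ref{sec:multiple} treat simple and multiple
roots, respectively, and Section~\ref{sec:conclusion} is a brief summary.

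\section{Preliminaries and notation}
\label{sec:pre}

After a translation we may take $\alpha=0$, so that $E_n=|x_n|$.
Throughout, $\calB:=[-\delta,\delta]$, $f\in\calC^2(\calB)$, and $f(0)=0$.

\subsection{Q-order of convergence}

\begin{definition}
  A sequence of nonzero numbers $x_n\to0$ has \emph{Q-order} $p\ge1$ and
  \emph{asymptotic error constant} $c\in(0,\infty)$ if
  $E_{n+1}/E_n^p\to c$. The convergence is \emph{Q-linear} if $p=1$ and
  $c<1$.
\end{definition}

\subsection{The error relation}

Factor $f(x)=x\,q(x)$, where
\begin{equation}
  \label{eq:q}
  q(x):=\int_0^1 f'(tx)\,dt,
  \qquad q'(x)=\int_0^1 t f''(tx)\,dt.
\end{equation}
Thus $q\in\calC^1(\calB)$ and $q'(0)=f''(0)/2$.

\begin{lemma}[Error relation]
  If $x_{n-1},x_n\in\calB$ are distinct and $f[x_{n-1},x_n]\ne0$, then
  \begin{equation}
    \label{eq:error}
    x_{n+1}=x_{n-1}x_n\,\frac{q[x_{n-1},x_n]}{f[x_{n-1},x_n]}.
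  \end{equation}
\end{lemma}
\begin{proof}
  With $x=x_{n-1}$ and $y=x_n$, formula~\eqref{eq:secant} reads
  \[
    x_{n+1}=\frac{xf(y)-yf(x)}{f(y)-f(x)}
           =xy\,\frac{q(y)-q(x)}{f(y)-f(x)}. \qedhere
  \]
\end{proof}

\subsection{Upper and lower limits}

\begin{lemma}
  \label{lem:limits}
  Let $I$ be a compact interval and let $h:I\to\bbR$ be continuous and
  decreasing, with $t\,h(t)$ strictly increasing on $I$. If $u_n\in I$
  and $u_{n+1}-h(u_n)\to0$, then $\{u_n\}$ converges to a fixed point
  of $h$.
\end{lemma}
\begin{proof}
  Let $a:=\liminf u_n$ and $b:=\limsup u_n$. Since $h$ is continuous and
  decreasing, $b=\limsup h(u_n)=h(a)$ and $a=\liminf h(u_n)=h(b)$.
  Therefore
  \[
    a\,h(a)=ab=b\,h(b),
  \]
  which forces $a=b=h(a)$.
\end{proof}

\section{Analysis of a simple root}
\label{sec:simple}

\begin{theorem}[Simple roots]
  \label{thm:simple}
  Let $f\in\calC^2(\calB)$ satisfy $f(0)=0$ and $f'(0)f''(0)\ne0$, and put
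  $M:=|f''(0)/(2f'(0))|$. There is $\delta_0>0$ such that, for all distinct
  nonzero $x_0,x_1\in(-\delta_0,\delta_0)$, the secant iterates are well
  defined and nonzero, converge to $0$, and satisfy
  \[
    \lim_{n\to\infty}\frac{E_{n+1}}{E_n^{\varphi}}=M^{\varphi-1}.
  \]
\end{theorem}
\begin{proof}
  By the mean value theorem, $\mu(x,y):=|q[x,y]/f[x,y]|$ tends to $M$ as
  $x,y\to0$ with $x\ne y$. Choose a positive
  $\delta_0\le\min(\delta,1/(4M))$ so that $\mu(x,y)$ is defined and lies
  in $[M/2,2M]$ for distinct $x,y\in(-\delta_0,\delta_0)$.
  If $x_{n-1},x_n$ are distinct nonzero points of this interval, then
  \eqref{eq:error} gives
  \[
    0<E_{n+1}=\mu_nE_{n-1}E_n\le E_n/2,
    \qquad \mu_n:=\mu(x_{n-1},x_n).
  \]
  By induction all iterates are defined and nonzero. Moreover $x_n\to0$,
  and hence $\mu_n\to M$.

  Put $u_n:=E_{n+1}/E_n^\varphi$. Since $\varphi(\varphi-1)=1$, we have
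  \[
    u_n=\mu_n\,u_{n-1}^{1-\varphi}.
  \]
  Take $K>1$ so large that $u_0\in I:=[1/K,K]$ and
  $[M/2,2M]\subseteq[K^{\varphi-2},K^{2-\varphi}]$. The recurrence then
  keeps every $u_n$ in $I$. Lemma~\ref{lem:limits} applies with
  $h(t)=Mt^{1-\varphi}$, because $1<\varphi<2$ and $\mu_n\to M$.
  The only fixed point of $h$ is $M^{1/\varphi}=M^{\varphi-1}$.
\end{proof}

\section{Analysis of a multiple root}
\label{sec:multiple}

In this section $m\ge2$, $f\in\calC^m(\calB)$, and $0$ is an $m$-fold root:
$f^{(j)}(0)=0$ for $0\le j<m$ and $f^{(m)}(0)\ne0$. Multiplying $f$ by a
nonzero constant does not change~\eqref{eq:secant}, so we assume
$f^{(m)}(0)=m!$. Taylor's theorem for $f'$ and $f''$, together
with~\eqref{eq:q}, gives
\begin{equation}
  \label{eq:taylor}
  f'(x)=mx^{m-1}+o(x^{m-1}),\qquad
  q'(x)=(m-1)x^{m-2}+o(x^{m-2})\qquad(x\to0).
\end{equation}

\subsection{Q-linear convergence from one side of the root}

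By~\eqref{eq:error}, the ratios $k_n:=x_{n+1}/x_n$ of nonzero iterates
satisfy
\begin{equation}
  \label{eq:ratio}
  k_{n+1}=H(x_n,k_n),\qquad H(x,k):=\frac{x\,q[x,kx]}{f[x,kx]}.
\end{equation}
Let $s_j(k):=1+k+\dots+k^{j-1}$. For $k\ne-1$ we have $s_m(k)\ne0$, and we
define
\[
  h(k):=\frac{s_{m-1}(k)}{s_m(k)},
  \qquad\text{so that}\quad
  h(k)=\frac{1-k^{m-1}}{1-k^m}\quad\text{if }k\neq\pm1.
\]
The relations $s_m=1+ks_{m-1}=s_{m-1}+k^{m-1}$ yield the two identities on
which the analysis rests:
\begin{equation}
  \label{eq:identities}
  k\,h(k)=1-\frac1{s_m(k)},\qquad\qquad
  h(k)=1-\frac1{s_m(1/k)}\quad(k\ne0).
\end{equation}
Since $s_{m-1}-ks_m=1-k^{m-1}-k^m$, the fixed points of $h$ are the real
solutions of
\begin{equation}
  \label{eq:char}
  k^m+k^{m-1}=1.
\end{equation}
The left side increases strictly from $0$ to $2$ on $[0,1]$, so this
interval contains exactly one solution $c_m$, and $0<c_m<1$.

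\begin{lemma}
  \label{lem:model}
  Let $J$ be a compact interval with $-1\notin J$. For all sufficiently
  small $x\ne0$, $H(x,k)$ is defined for every $k\in J\setminus\{1\}$,
  and $H(x,k)\to h(k)$ as $x\to0$, uniformly in these $k$.
\end{lemma}
\begin{proof}
  Apply the mean value theorem to $f(t)-t^m$ and $q(t)-t^{m-1}$ between
  $x$ and $kx$. As $J$ is bounded, \eqref{eq:taylor} gives, uniformly
  in $k$,
  \[
    f[x,kx]=x^{m-1}\bigl(s_m(k)+o(1)\bigr),\qquad
    q[x,kx]=x^{m-2}\bigl(s_{m-1}(k)+o(1)\bigr).
  \]
  Divide, noting that $s_m$ is bounded away from $0$ on $J$.
\end{proof}

\begin{theorem}[Multiple roots]
  \label{thm:multiple}
  Let $0$ be an $m$-fold root of $f\in\calC^m(\calB)$, $m\ge2$. There is
  $\delta_0>0$ such that, for all distinct
  $x_0,x_1\in(-\delta_0,\delta_0)$ with $x_0x_1>0$, the secant iterates are
  well defined and nonzero, converge to $0$, and satisfy
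  \[
    \lim_{n\to\infty}\frac{x_{n+1}}{x_n}=c_m.
  \]
\end{theorem}
\begin{proof}
  Replacing $f(x)$ by $(-1)^mf(-x)$ reflects the iteration, so it suffices
  to treat $x_0,x_1>0$. By~\eqref{eq:taylor}, we can choose
  $\delta_0\in(0,\delta]$ so that $f'$ and $q'$, and hence also $f$, are
  positive on $(0,\delta_0)$. If $x_{n-1},x_n$ are distinct points of this
  interval, then \eqref{eq:error} gives $x_{n+1}>0$ and \eqref{eq:secant}
  gives $x_{n+1}<x_n$. Thus $x_1>x_2>\dots>0$, and $\{x_n\}$ has a limit in
  $[0,\delta_0)$. Since $f'$ is bounded,
  $f(x_n)=(x_n-x_{n+1})f[x_{n-1},x_n]\to0$, so the limit is $0$.

  Now $k_n\in(0,1)$ for $n\ge1$, so \eqref{eq:ratio} and
  Lemma~\ref{lem:model} with $J=[0,1]$ give $k_{n+1}-h(k_n)\to0$.
  As $s_m$ is positive and strictly increasing on $[0,\infty)$,
  \eqref{eq:identities} shows that $k\,h(k)$ is strictly increasing and $h$
  is decreasing on $[0,1]$. Lemma~\ref{lem:limits} yields $k_n\to c_m$.
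\end{proof}

\subsection{Conditions on initial values of either sign}

We now allow $k_0=x_1/x_0$ to be negative. Define the \emph{model orbit} of
$k_0$ by $\kappa_0:=k_0$ and $\kappa_{j+1}:=h(\kappa_j)$, stopping if it
reaches $-1$. For even $m$ and $k<0$, the left side of~\eqref{eq:char} is
$|k|^{m-1}(|k|-1)$. Hence $h$ then has exactly one negative fixed point
$c_m^-$, and $c_m^-<-1$.

\begin{definition}
  \label{def:admissible}
  A ratio $k_0\in\bbR\setminus\{-1,0,1\}$ is \emph{admissible} if either
  $m$ is odd, or $m$ is even, $k_0\ne c_m^-$, and the model orbit of $k_0$
  never reaches $-1$.
\end{definition}

\begin{lemma}
  \label{lem:escape}
  If $k_0$ is admissible, then there is $\ell\ge0$ such that
  $\kappa_\ell>0$ and $\kappa_0,\dots,\kappa_\ell\notin\{-1,0,1\}$.
\end{lemma}
\begin{proof}
  If $k_0>0$, take $\ell=0$. On $(-1,0)$ the function $h$ is positive and,
  by~\eqref{eq:identities}, different from $1$. It therefore suffices to
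  show that an orbit with $k_0<-1$ leaves $(-\infty,-1)$, and that its first
  term outside this interval lies in $(-1,0)$. For $k<-1$,
  \[
    h(k)=-\frac{|k|^{m-1}-1}{|k|^m+1}\in(-1,0)\quad(m\text{ odd}),
    \qquad
    h(k)=-\frac{|k|^{m-1}+1}{|k|^m-1}<0\quad(m\text{ even}).
  \]
  This settles odd $m$. For even $m$ the orbit avoids $-1$ by assumption, so
  we need only exclude that $\kappa_j<-1$ for all $j$.

  Suppose this happens, and let $a:=\inf\kappa_j$ and $b:=\sup\kappa_j$.
  Since $h(k)\to0$ as $k\to-\infty$, we have $a>-\infty$. Since
  $h(k)\to-\infty$ as $k\uparrow-1$, it follows that $b<-1$. By continuity,
  $h(a)\le b$ and $h(b)\ge a$. Multiplying by the negative numbers $a$ and
  $b$, respectively, gives
  \[
    a\,h(a)\ge ab\ge b\,h(b).
  \]
  On $(-\infty,-1)$, the function $s_m(k)=(k^m-1)/(k-1)$ is negative, and it
  is strictly increasing as a chord slope of the strictly convex function
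  $t^m$. By~\eqref{eq:identities}, $k\,h(k)$ is strictly increasing there.
  Hence $a=b$, the orbit is constant, and $k_0=c_m^-$, a contradiction.
\end{proof}

\begin{theorem}[Admissible initial values]
  \label{thm:initial}
  Let $0$ be an $m$-fold root of $f\in\calC^m(\calB)$, $m\ge2$, and let
  $k_0$ be admissible. There is $\varepsilon=\varepsilon(f,k_0)>0$ such that
  the conclusions of Theorem~\ref{thm:multiple} hold whenever
  $0<|x_0|<\varepsilon$ and $x_1=k_0x_0$.
\end{theorem}
\begin{proof}
  Take $\ell$ from Lemma~\ref{lem:escape}. We claim for $0\le j\le\ell$
  that $x_0,\dots,x_{j+1}$ are defined and nonzero for all small
  $x_0\ne0$, and that $(x_j,k_j)\to(0,\kappa_j)$ as $x_0\to0$.
  This is clear for $j=0$. If it holds for some $j<\ell$, then
  $x_{j+1}=k_jx_j\to0$. Lemma~\ref{lem:model}, on an interval around
  $\kappa_j$ that avoids $\pm1$, shows that $x_{j+2}$ is defined and that
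  $k_{j+1}=H(x_j,k_j)\to\kappa_{j+1}\ne0$. This proves the claim.

  Since $0<\kappa_\ell\ne1$, for small $x_0\neq0$ the points
  $x_\ell,x_{\ell+1}$ are distinct, have the same sign, and lie in
  $(-\delta_0,\delta_0)$. Apply Theorem~\ref{thm:multiple} to them.
\end{proof}

\begin{remark}
  For odd $m$, admissibility is exactly the condition
  of~\cite[Theorem~4.8]{TYZZ}. For even $m$, let $c'<c_m^-$ be the negative
  solution of $k^m+k^{m-1}=2$. The condition
  of~\cite[Theorem~4.14]{TYZZ} is that the first term of the model orbit
  outside $(c',-1)\setminus\{c_m^-\}$ avoids $\{-1,0,1,c_m^-,c'\}$.
  This too is equivalent to admissibility. Indeed, the identity
  \[
    h(k)+1=\frac{k^m+k^{m-1}-2}{k^m-1}\qquad(k<-1)
  \]
  shows that $h(c')=-1$ and that $h>-1$ on $(-\infty,c')$. Under the
  condition of~\cite{TYZZ}, therefore, $k_0\notin\{-1,0,1,c_m^-\}$ and the
  orbit enters $(-1,\infty)$ without meeting $-1$. It stays there because
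  $h>0$ on that interval, so $k_0$ is admissible. Conversely, by
  Lemma~\ref{lem:escape} an admissible orbit becomes positive without meeting
  $-1$, $0$, or $1$, and hence without meeting $c'$ or the fixed point
  $c_m^-$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The local convergence theorems of~\cite{TYZZ} for the secant method follow
from the error relation and the monotonicity of $t\,h(t)$ for the limiting
map $h$ of the error quotients. On the positive axis this monotonicity makes
the upper and lower limits coincide. That gives the asymptotic error constant
at a simple root with $f''\ne0$ and on one side of a multiple root.
On $(-\infty,-1)$, for even multiplicity, it drives out every nonconstant
orbit, which extends the result to all admissible initial ratios.

\end{document}
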